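# A Short Proof of the $\ell_\infty$ Guarantee for GemBag

Claude

*Autonomous unpublished manuscript*

## Abstract

GemBag (Yang, Gan, Narisetty and Liang, 2021) estimates several precision matrices jointly under a hierarchical spike-and-slab prior. Its main theorem provides a local posterior mode with no false edges and with entrywise error of order $\sqrt{(\log p)/n}$. We give a short, self-contained proof. The mode is obtained by minimizing the objective globally over the true support, and a single rank-one perturbation bounds the likelihood gradient at this point. The argument does not separate weak signals from strong ones, uses no second derivative of the penalty, and covers the group-level and bi-level priors together. It also removes several of the original hypotheses.

**Keywords:** graphical models, spike-and-slab priors, non-convex penalties, entrywise error, weak signals

## 1. Introduction

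In a Gaussian graphical model, the edges are the nonzero off-diagonal entries of the precision matrix. An entrywise error bound is therefore a natural guarantee for an estimator, since it tells us which edges can be detected. Ravikumar et al. (2011) obtained such a bound for the graphical lasso under an incoherence condition. Non-convex penalties can dispense with incoherence, but their analysis usually assumes a minimal signal strength (Loh and Wainwright, 2017; Sun et al., 2017).

For spike-and-slab Lasso priors, entrywise bounds have been stated with neither assumption. Gan et al. (2019a) considered one graph, and Gan et al. (2019b) considered several graphs with a common structure. Yang et al. (2021) introduced GemBag, whose prior lets the structures differ. Their Theorem 1 gives the entrywise bound, and their results on structure recovery rest on it. Its proof removes the small entries of the true matrices, constructs a stationary point on the remaining entries, and verifies local minimality by a second-order expansion.

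In this paper, we prove the theorem from one observation. However steep the penalty is near zero, the total height of its steep part is only of order $(\log p)/n$ after normalization. Over a step of length about $\sqrt{(\log p)/n}$, its average slope is thus of order $\sqrt{(\log p)/n}$, wherever the step begins. A global minimizer over the true support can be tested against such a step. This bounds the likelihood gradient on the whole support, whatever the sizes of the signals.

Section 2 recalls the estimator. Section 3 states the theorem and compares the proof with earlier work. The proof is in Appendix A, its three lemmas are in Appendix B, and Appendix C explains two necessary corrections to the printed statement.

### Notations

For a matrix $A$, let $\|A\|_\infty$ be its largest absolute entry and $|||A|||_\infty$ its largest absolute row sum. For symmetric matrices,
$$\|ABC\|_\infty\le |||A|||_\infty\,\|B\|_\infty\,|||C|||_\infty. \tag{1}$$
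The matrix $A_{\mathcal T}$ agrees with $A$ on the index set $\mathcal T$ and is zero elsewhere. For a tuple $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_K)$ with $\Theta_k=(\theta_{k,ij})$, write $\boldsymbol\theta_{ij}=(\theta_{1,ij},\dots,\theta_{K,ij})$ and $\|\boldsymbol\Theta\|_\infty=\max_k\|\Theta_k\|_\infty$. Throughout, $p\ge2$ and
$$\rho=\sqrt{(\log p)/n}.$$

## 2. The GemBag Estimator

Class $k\in\{1,\dots,K\}$ contains $n$ independent copies $Y_{k,1},\dots,Y_{k,n}$ of a centered random vector in $\mathbb R^p$. Its covariance matrix is $\Sigma_k^0\succ0$, and its precision matrix $\Theta_k^0=(\Sigma_k^0)^{-1}$ has support $\mathcal S_k^0$. Put $S_k=n^{-1}\sum_iY_{k,i}Y_{k,i}^T$.

The hyperparameters are $v_1>v_0>0$, $p_1,p_2\in(0,1]$, $\tau>0$ and $\alpha\ge1$. With $f_v(x)=e^{-|x|/v}/(2v)$, the penalty on a group $\boldsymbol\theta\in\mathbb R^K$ is
$$\mathrm{Pen}(\boldsymbol\theta)=-\log\Big(p_1\prod_k\big[p_2f_{v_1}(\theta_k)+(1-p_2)f_{v_0}(\theta_k)\big]+(1-p_1)\prod_kf_{v_0}(\theta_k)\Big).$$
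The objective, defined on tuples of positive definite matrices, is
$$L(\boldsymbol\Theta)=\frac n2\sum_k\big[\mathrm{tr}(S_k\Theta_k)-\log\det\Theta_k\big]+\alpha\tau\sum_k\mathrm{tr}\,\Theta_k+\alpha\sum_{i<j}\mathrm{Pen}(\boldsymbol\theta_{ij}). \tag{2}$$

The bi-level prior, $p_2<1$, selects edges class by class. The group-level prior, $p_2=1$, selects an edge for all classes at once and is intended for a common support. Accordingly, set
$$\mathcal T_k=\mathcal S_k^0\quad\text{if }p_2<1,\qquad\qquad \mathcal T_k=\bigcup_l\mathcal S_l^0\quad\text{if }p_2=1.$$
Let $d$ be the largest number of indices in a row of any $\mathcal T_k$.

## 3. Theoretical Guarantees

### 3.1 Conditions

We assume that one of the following conditions of Cai et al. (2011) holds for every coordinate $Y$ of every observation.

**(A.1) Exponential tails.** For some $0<\zeta<1/4$ and $U>0$, we have $\rho^2<\zeta$ and $\mathbb Ee^{\zeta Y^2}\le U$.

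**(A.2) Polynomial tails.** For some $\kappa_1,\kappa_2,\kappa_3,U>0$, we have $p\le\kappa_1n^{\kappa_2}$ and $\mathbb E|Y|^{4+4\kappa_2+\kappa_3}\le U$.

For $\kappa_0>0$, put $C_1=\zeta^{-1}(2+\kappa_0+\zeta^{-1}U^2)$ under (A.1), and $C_1=5+3U+\kappa_0$ under (A.2). The true matrices enter the constants only through
$$M_\Sigma=\max_k|||\Sigma_k^0|||_\infty,\qquad M_\Gamma=\max_k|||\big((\Sigma_k^0\otimes\Sigma_k^0)_{\mathcal T_k\mathcal T_k}\big)^{-1}|||_\infty,$$
where the double subscript denotes a principal submatrix. The conditions on the prior involve the two odds
$$a=\frac{v_1(1-p_2)}{v_0p_2},\qquad b=\frac{v_1^K(1-p_1)}{v_0^Kp_1p_2^K}.$$

### 3.2 Estimation Accuracy

**Theorem 1** *Assume (A.1) or (A.2). Let $C_3,\epsilon_0,\epsilon_2$ be arbitrary positive numbers, and set*
$$\begin{aligned}C_2&=2C_3+8M_\Sigma\sqrt{\epsilon_0},& C_5&=2(C_1+C_2)M_\Gamma,\\ C_4&=3(1+1/\epsilon_2)M_\Sigma^2C_5,& M_0&=12M_\Gamma M_\Sigma^3C_5.\end{aligned} \tag{3}$$
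*Suppose that:*

*(i) the hyperparameters obey*
$$\max\Big(\frac{5}{nv_1},\frac{2\tau}{n}\Big)<\frac{C_3}{\alpha}\rho,\qquad\frac1{nv_0}>\frac{C_4}{\alpha}\rho,\qquad\frac{v_1^2}{v_0^2}\max(a,b)\le2p^{\epsilon_0/\alpha},$$
*with $a>\epsilon_2$ if $p_2<1$, and $b>\epsilon_2$ if $p_2=1$;*

*(ii) $\sqrt n\ge M_0\,d\sqrt{\log p}$.*

*Then, with probability greater than $1-K\delta$, the objective (2) has a local minimizer $\tilde{\boldsymbol\Theta}$ such that*
$$\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty<C_5\sqrt{\frac{\log p}{n}},\qquad \tilde\theta_{k,ij}=0\ \text{ for }(i,j)\notin\mathcal T_k.$$
*Here $\delta=2p^{-\kappa_0}$ under (A.1), and $\delta=O(n^{-\kappa_3/8}+p^{-\kappa_0/2})$ under (A.2).*

Condition (i) is condition (i) of Yang et al. (2021, Theorem 1), with its two cases written together. Their theorem makes the following further assumptions, none of which is needed here:

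- The eigenvalues of $\Theta_k^0$ lie in $[1/\xi_0,1/\xi_1]$.
- The sample size satisfies $\sqrt n\ge M_0\sqrt{K\log p}$.
- Their condition (iii) holds, namely $\alpha p^{\epsilon_0/\alpha}>KC_3^2\log p/(2\xi_1^2)$.
- The constants $C_3$ and $\epsilon_2$ are sufficiently small.

Two points in their printed statement require correction, as Appendix C shows. First, their (A.1) has $Y$ in the exponent, whereas the sub-Gaussian condition they cite has $Y^2$. Second, if $p_2=1$ and the supports differ, exact zeros can be guaranteed only outside the union of the supports. The error bound remains valid in that case. To state it with the largest row count $d'$ of the individual supports, replace $M_0$ by $M_0d/d'$, the extra factor being a function of $\boldsymbol\Theta^0$ alone. In every other case, $\mathcal T_k=\mathcal S_k^0$.

The original theorem asserts the existence of suitable constants, and our choices (3) differ from those in its appendix. We evaluate $M_\Gamma$ on the support, as Ravikumar et al. (2011) do, rather than on a thresholded support that varies with $n$ and $C_5$. Under (A.2), our $C_1$ depends on the moment bound $U$. The printed $C_1$ has $\|\boldsymbol\Theta^0\|_\infty$ where the corresponding constant of Cai et al. (2011) has the largest variance of a product of two coordinates. Finally, our $C_4$ grows only like $\sqrt{\epsilon_0}$ and may be increased freely, so $\epsilon_0$ can still be taken proportional to $C_4-C_3$, as in the original.

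### 3.3 Comparisons with Existing Works

Yang et al. (2021) follow the constructive approach of Ravikumar et al. (2011) and Gan et al. (2019a), and they refer the case $p_2=1$ to Gan et al. (2019b). We know of no other proof of the theorem. For $p_2<1$, they retain the set $\mathcal B_k$ consisting of the diagonal and the entries of size at least $C_5\rho$. They solve the coupled stationarity equations on these sets by Brouwer's theorem. To show that the solution is a local minimizer, they bound the pure and mixed second derivatives of the penalty and compare them with the curvature of the log-determinant.

Our point is a minimizer along the support by definition. The thresholding, the coupled equations and the curvature comparison therefore disappear, and condition (iii) disappears with them. The only fixed point that remains comes from a contraction involving one matrix and no penalty.

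Avoiding the threshold also closes a gap. In deriving their inequality (19), Yang et al. discard the term $M_\Sigma^2\|(\Theta_k^0)_{\mathcal B_k^c}\|_\infty$ as being of smaller order than $\rho$. Their hypotheses allow these entries to lie anywhere below $C_5\rho$. If retained, the term can contribute nearly $M_\Gamma M_\Sigma^2C_5\rho\ge C_5\rho$ to their bound, which exceeds the radius of the ball that must be mapped into itself. The proof below covers such weak signals.

Several of our ingredients have precedents. Testing a global minimizer against a step of positive length underlies the threshold level of Zhang and Zhang (2012) for concave penalized least squares. It also underlies the description of the spike-and-slab Lasso mode by Ročková and George (2018). Lemma 4 is a contraction version of the perturbation argument of Ravikumar et al. (2011). Step 3 is the usual sparsity argument of Fan and Li (2001), and Lemma 5 follows Cai et al. (2011). The contribution here is to apply the finite-step test, in rank-one form, to the support-restricted GemBag objective. This yields a bound that does not involve the spike parameter $v_0$.

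Arenaza et al. (2026) also obtain error bounds free of the spike parameter. Their result concerns a prior on partial correlations, and it requires a weak-coupling condition and an initial estimate that separates the true edges from the other pairs.

## Appendix A. Proof of the Main Result

By Lemma 5 and a union bound, $\max_k\|S_k-\Sigma_k^0\|_\infty\le C_1\rho$ with probability greater than $1-K\delta$. Theorem 1 therefore follows from the next, deterministic, statement. Let
$$\Omega=\{\boldsymbol\Theta:\ \Theta_k\succ0\text{ and }\Theta_k\text{ is supported on }\mathcal T_k\text{ for every }k\}.$$

**Theorem 2** *Suppose that (i) and (ii) hold and that $\max_k\|S_k-\Sigma_k^0\|_\infty\le C_1\rho$. Then $L$ attains its minimum over $\Omega$. Every such minimizer $\tilde{\boldsymbol\Theta}$ satisfies $\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty<C_5\rho$ and is a local minimizer of $L$ without the support constraint.*

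**Proof** Put $A_k=S_k+(2\alpha\tau/n)I$ and $P=(\alpha/n)\mathrm{Pen}$. We work with
$$F(\boldsymbol\Theta)=\frac2nL(\boldsymbol\Theta)=\sum_k\big[\mathrm{tr}(A_k\Theta_k)-\log\det\Theta_k\big]+2\sum_{i<j}P(\boldsymbol\theta_{ij}).$$
Every submatrix of $\Sigma_k^0\otimes\Sigma_k^0$ has absolute row sums at most $M_\Sigma^2$, so $M_\Gamma M_\Sigma^2\ge1$. Using (i), (3) and (ii) in turn, we get
$$\|A_k-\Sigma_k^0\|_\infty<(C_1+C_3)\rho\le M_\Sigma^2C_5\rho\le M_\Sigma. \tag{4}$$

Since $A_k\succ0$ and $P$ is bounded below, $F$ tends to infinity when an eigenvalue of some $\Theta_k$ tends to zero or infinity. By continuity, $F$ has a minimizer over $\Omega$. Fix one, call it $\tilde{\boldsymbol\Theta}$, and let $G_k=A_k-\tilde\Theta_k^{-1}$.

**Step 1. Bound the gradient on the support.**

The diagonal entries are free variables that do not appear in $P$, so $G_{k,ii}=0$. In particular, $(\tilde\Theta_k^{-1})_{ii}=A_{k,ii}\le2M_\Sigma$ by (4).

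Now take $(i,j)\in\mathcal T_k$ with $i<j$. Choose the sign in $z=e_i\pm e_j$ so that $z^TG_kz=-2|G_{k,ij}|$. Positive definiteness gives
$$0<q:=z^T\tilde\Theta_k^{-1}z\le2(\tilde\Theta_k^{-1})_{ii}+2(\tilde\Theta_k^{-1})_{jj}\le8M_\Sigma.$$
For $s>0$, replace $\tilde\Theta_k$ by $\tilde\Theta_k+szz^T$. The new tuple lies in $\Omega$. The log-determinant increases by $\log(1+sq)\ge sq-s^2q^2/2$. By Lemma 3(a), $P(\boldsymbol\theta_{ij})$ increases by at most $C_3\rho s+\epsilon_0\rho^2$, and no other group changes. Since $F$ cannot decrease,
$$0\le-2s|G_{k,ij}|+32M_\Sigma^2s^2+2C_3\rho s+2\epsilon_0\rho^2.$$
Taking $s=\sqrt{\epsilon_0}\,\rho/(4M_\Sigma)$ yields
$$\|(G_k)_{\mathcal T_k}\|_\infty\le(C_3+8M_\Sigma\sqrt{\epsilon_0})\rho=(C_2-C_3)\rho. \tag{5}$$

**Step 2. Bound the estimation error.**

By (4) and (5),
$$2M_\Gamma\|(\tilde\Theta_k^{-1}-\Sigma_k^0)_{\mathcal T_k}\|_\infty<2M_\Gamma(C_1+C_2)\rho=C_5\rho.$$
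Condition (ii) allows us to apply Lemma 4, which gives
$$\|\tilde\Theta_k-\Theta_k^0\|_\infty<C_5\rho,\qquad\|\tilde\Theta_k^{-1}-\Sigma_k^0\|_\infty<2M_\Sigma^2C_5\rho. \tag{6}$$

**Step 3. Remove the support constraint.**

Write $\partial_kP$ for the derivative of $P$ with respect to $|\theta_k|$. Let $(i,j)\notin\mathcal T_k$. Then $\tilde\theta_{k,ij}=0$, and if $p_2=1$ the whole group $\tilde{\boldsymbol\theta}_{ij}$ is zero. By (4), (6) and Lemma 3(b),
$$|G_{k,ij}|<3M_\Sigma^2C_5\rho=\frac{\epsilon_2}{1+\epsilon_2}C_4\rho<\partial_kP(\tilde{\boldsymbol\theta}_{ij}).$$
By continuity, there is an $\ell_\infty$ ball of positive definite tuples around $\tilde{\boldsymbol\Theta}$ on which
$$|(A_k-\Theta_k^{-1})_{ij}|<\partial_kP(\boldsymbol\theta_{ij})\qquad\text{for all }k\text{ and all }(i,j)\notin\mathcal T_k.$$
In this ball, whenever such a coordinate $\theta_{k,ij}=\theta_{k,ji}$ is nonzero,
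$$\frac{\partial F}{\partial|\theta_{k,ij}|}=2\,\mathrm{sign}(\theta_{k,ij})(A_k-\Theta_k^{-1})_{ij}+2\,\partial_kP(\boldsymbol\theta_{ij})>0.$$
Starting from any $\boldsymbol\Theta$ in the ball, shrink these coordinates to zero one at a time. The path stays in the ball, does not increase $F$, and ends in $\Omega$. Hence $F(\boldsymbol\Theta)\ge F(\tilde{\boldsymbol\Theta})$. ■

## Appendix B. Other Proofs

The first lemma contains the two estimates on the penalty used above.

**Lemma 3** *The function $P$ is smooth in $(|\theta_1|,\dots,|\theta_K|)$. Under (i), it has the following properties.*

*(a) For all $\boldsymbol\theta$, $k$ and real $s$, we have $|P(\boldsymbol\theta+se_k)-P(\boldsymbol\theta)|\le C_3\rho|s|+\epsilon_0\rho^2$.*

*(b) If $p_2<1$ and $\theta_k=0$, or if $p_2=1$ and $\boldsymbol\theta=\mathbf0$, then $\partial_kP(\boldsymbol\theta)>\frac{\epsilon_2}{1+\epsilon_2}C_4\rho$.*

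**Proof** Set
$$\beta=\frac1{v_0}-\frac1{v_1},\qquad u_k=ae^{-\beta|\theta_k|},\qquad w=b\prod_l\frac{e^{-\beta|\theta_l|}}{1+u_l}.$$
Factoring $p_1\prod_lp_2f_{v_1}(\theta_l)$ out of the prior density gives
$$\mathrm{Pen}(\boldsymbol\theta)=\text{const}+\sum_l\Big(\frac{|\theta_l|}{v_1}-\log(1+u_l)\Big)-\log(1+w),$$
which is smooth in the $|\theta_l|$. Since $\partial_ku_k=-\beta u_k$ and $\partial_kw=-\beta w/(1+u_k)$,
$$\partial_k\mathrm{Pen}(\boldsymbol\theta)=\frac1{v_1}+\beta h,\qquad h=1-\frac1{(1+u_k)(1+w)}. \tag{7}$$

For (a), note that $0\le h\le1$ and $h\le u_k+w\le(a+b)e^{-\beta|\theta_k|}$. Let $x_*=\epsilon_0\log p/(\alpha\beta)$. If $|\theta_k|\ge x_*$, condition (i) gives $\beta h\le4\beta v_0^2/v_1^2\le4/v_1$. Thus, for all $\boldsymbol\theta$,
$$0\le\partial_k\mathrm{Pen}(\boldsymbol\theta)\le\frac5{v_1}+\beta\,\mathbf 1\{|\theta_k|<x_*\}.$$
Integrating between $|\theta_k|$ and $|\theta_k+s|$ bounds the change in $\mathrm{Pen}$ by $5|s|/v_1+\beta x_*$. Multiplication by $\alpha/n$ proves (a).

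For (b), we have $u_k=a>\epsilon_2$ in the first case and $w=b>\epsilon_2$ in the second. In both cases $h>\epsilon_2/(1+\epsilon_2)$. By (7), $\partial_kP\ge h\alpha/(nv_0)>hC_4\rho$. ■

The second lemma shows that a sparse precision matrix depends stably on the entries of its inverse on the support.

**Lemma 4** *Let $\Theta\succ0$ be supported on $\mathcal T_k$, and put $r=2M_\Gamma\|(\Theta^{-1}-\Sigma_k^0)_{\mathcal T_k}\|_\infty$. If $12M_\Gamma M_\Sigma^3dr\le1$, then*
$$\|\Theta-\Theta_k^0\|_\infty\le r,\qquad\|\Theta^{-1}-\Sigma_k^0\|_\infty\le2M_\Sigma^2r.$$

**Proof** Drop the index $k$. On the space of symmetric matrices supported on $\mathcal T$, define $\Gamma(D)=(\Sigma^0D\Sigma^0)_{\mathcal T}$. This map is a restriction of the positive definite matrix $(\Sigma^0\otimes\Sigma^0)_{\mathcal T\mathcal T}$. It is therefore invertible, with $\|\Gamma^{-1}(D)\|_\infty\le M_\Gamma\|D\|_\infty$.

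Let $\mathbb B$ be the closed $\ell_\infty$ ball of radius $r$ around $\Theta^0$ in this space. For $X\in\mathbb B$, we have $|||\Sigma^0(X-\Theta^0)|||_\infty\le M_\Sigma dr\le1/2$, because $M_\Gamma M_\Sigma^2\ge1$. The Neumann series shows that $X$ is invertible. Together with the identity $X^{-1}-\Sigma^0=X^{-1}(\Theta^0-X)\Sigma^0$, it gives
$$|||X^{-1}|||_\infty\le2M_\Sigma,\qquad|||X^{-1}-\Sigma^0|||_\infty\le2M_\Sigma^2dr,\qquad\|X^{-1}-\Sigma^0\|_\infty\le2M_\Sigma^2r. \tag{8}$$
As $\mathbb B$ is connected and contains $\Theta^0$, all its elements are positive definite. It remains to show that $\Theta\in\mathbb B$.

Define $\Phi(X)=X+\Gamma^{-1}\big((X^{-1}-\Theta^{-1})_{\mathcal T}\big)$. For $X,Z\in\mathbb B$ and $D=X-Z$, the identity $X^{-1}-Z^{-1}=-X^{-1}DZ^{-1}$ gives
$$\Phi(X)-\Phi(Z)=\Gamma^{-1}\Big(\big[(\Sigma^0-X^{-1})D\Sigma^0+X^{-1}D(\Sigma^0-Z^{-1})\big]_{\mathcal T}\Big).$$
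By (1) and (8), the $\ell_\infty$ norm of this difference is at most $6M_\Gamma M_\Sigma^3dr\|D\|_\infty\le\|D\|_\infty/2$. Also, $\|\Phi(\Theta^0)-\Theta^0\|_\infty\le r/2$. Thus $\Phi$ is a contraction of $\mathbb B$ into itself.

Its fixed point $X$ satisfies $(X^{-1}-\Theta^{-1})_{\mathcal T}=0$. Since $X-\Theta$ is supported on $\mathcal T$,
$$0=\mathrm{tr}\big[(X-\Theta)(\Theta^{-1}-X^{-1})\big]=\|\Theta^{-1/2}(X-\Theta)X^{-1/2}\|_F^2.$$
Hence $\Theta=X\in\mathbb B$. ■

The last lemma is the standard concentration bound for a sample covariance matrix. Yang et al. (2021) cite such a bound, and we include a proof for completeness.

**Lemma 5** *Under (A.1) or (A.2), $\mathbb P(\|S_k-\Sigma_k^0\|_\infty>C_1\rho)<\delta$ for each $k$, with $\delta$ as in Theorem 1.*

**Proof** Each entry of $S_k$ is the mean $\bar Z$ of $n$ independent copies of a product $Z$ of two coordinates. For $t,x>0$, Markov's inequality and the bound $e^y\le1+y+y^2e^{|y|}/2$ give
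$$\mathbb P(|\bar Z-\mathbb EZ|>x\rho)\le2\exp\Big(-ntx\rho+\frac{nt^2}2\,\mathbb E\big[Z^2e^{t|Z|}\big]\Big). \tag{9}$$

Under (A.1), Cauchy–Schwarz gives $\mathbb Ee^{\zeta|Z|}\le U$. Take $x=C_1$ and $t=\zeta\rho\le\zeta/2$. Since $y^2\le4e^{y/2}$ for $y\ge0$, the right side of (9) is at most $2p^{2U-\zeta C_1}$. This is less than $2p^{-2-\kappa_0}$, because $U\ge1$ and $\zeta<1/4$. Summing over the $p^2$ entries proves the claim.

Under (A.2), we have $\mathbb EZ^2\le V:=1+U$. Apply (9) to $Z'=Z\,\mathbf 1\{|Z|\le1/\rho\}$, with $t=\rho$ and $x=2V+2+\kappa_0$. The right side is at most $2p^{eV/2-x}\le2p^{-2-\kappa_0}$. Moreover, $|\mathbb EZ-\mathbb EZ'|\le V\rho$ and $x+V=C_1$.

The truncation changes no sample product unless some observed coordinate exceeds $\rho^{-1/2}$ in absolute value. By Markov's inequality and $p\le\kappa_1n^{\kappa_2}$, that event has probability at most
$$npU\rho^{2+2\kappa_2+\kappa_3/2}\le\kappa_1Un^{-\kappa_3/4}(\log p)^{1+\kappa_2+\kappa_3/4}=O(n^{-\kappa_3/8}).$$
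A union bound completes the proof. ■

## Appendix C. Two Examples Concerning the Statement

These examples justify the corrections in Section 3.2 and play no role in the proof. In both, $d$, $M_\Sigma$, $M_\Gamma$ and the extreme eigenvalues are independent of $n$. Take
$$\alpha=\tau=p_2=1,\qquad \frac1{nv_1}=\frac{\rho}{\log p},\qquad \frac1{nv_0}=2C_4\rho,$$
and choose $p_1$ so that $b=2\epsilon_2$. For any fixed positive values of the constants, conditions (i)–(iii) of Yang et al. (2021) then hold in both examples for large $n$.

**The square in (A.1).** Let $K=1$ and $p=\lceil\exp(n^{2/3})\rceil$. Take independent Laplace coordinates of variance one, so that $\Theta_1^0=I$ and the condition without the square holds. With probability $1-(1-p^{-1/\sqrt2})^p\to1$, some coordinate $j$ of the first observation exceeds $(\log p)/2$ in absolute value. Then $A_{1,jj}\ge n^{1/3}/4$. A diagonal local minimizer has $\tilde\theta_{1,jj}=1/A_{1,jj}\to0$, so its error does not tend to zero, although $\rho$ does.

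**Unequal supports when $p_2=1$.** Take Gaussian data with $K=2$, $p=n$, $\Theta_1^0=I+(e_1e_2^T+e_2e_1^T)/2$ and $\Theta_2^0=I$. Suppose that a local minimizer has error less than $1/4$ and that $\tilde\Theta_2$ is diagonal. Then $\tilde\theta_{1,12}>1/4$. Optimality in $\theta_{2,12}$ and (7) force
$$|S_{2,12}|\le\partial_2P(\tilde{\boldsymbol\theta}_{12})\le\frac1{nv_1}+\frac{b\beta e^{-\beta/4}}n=o(n^{-1/2}).$$
Since $\sqrt n\,S_{2,12}$ converges in law to a standard normal variable, the probability that such a minimizer exists tends to zero.
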